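# The price of work conservation: regret lower bounds for learning slice weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network slicing, Generalized Processor Sharing, Online learning, Regret lower bounds

## Abstract

Song, de Veciana and Shakkottai learn the weights of a Generalized Processor Sharing (GPS) slice scheduler by treating its reward rate as a black box. We show that, with divisible resources, queueing structure cannot improve the worst-case regret exponent when the channels and queues inside a slice are hidden from the learner.

For $s\ge2$ slices and any positive share guarantees summing to less than one, we construct systems with a Lipschitz reward rate that force regret $\Omega(\tau^{s/(s+1)})$ at horizon $\tau$. They use independent slices, MaxWeight and a deadline reward. The channels within one slice are correlated and occasionally clear a queue outright. A two-slice version shows that the exponent $(d+1)/(d+2)$ of Song et al. is minimax optimal for every $d>0$.

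For learners that observe only cycle lengths and rewards, the bound $\Omega(\tau^{s/(s+1)})$ also holds with one FIFO flow per slice and independent fading. In this case the weight set is polylogarithmically narrow, and the rates and Lipschitz constant are polylogarithmic. For uniformly light-tailed cycles we match the exponent $s/(s+1)$, and show that $2/3$ is achievable for every $s$ if unused resources are not redistributed.

## 1. Introduction

A sliced cellular network schedules at two levels. A slice-level scheduler divides each time slot among tenants, and each tenant divides its portion among its own flows. Song, de Veciana and Shakkottai [1] tune the slice weights online with an algorithm called CHOOC, which tries one weight vector per queueing cycle. Its regret is of order $\tau^{(d+1)/(d+2)}$ up to logarithms, where $d$ is the near-optimality dimension of the reward rate.

This is the rate for an arbitrary black-box function, and one might expect a queueing system to be easier. Rewards are sums over packets, the schedulers are known, and a slice's performance seems to depend mainly on its own weight. Generic lower bounds do not decide the matter. They hide a small bump in a flat function, and it is not evident that a standard scheduler can produce such a function without revealing the bump's location through its cycle lengths.

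We show that it can. Our contributions are the following.

1. **A lower bound for all slice-level schedulers.** For any positive share guarantees summing to less than one, a single MaxWeight tenant can force regret $\Omega(\tau^{s/(s+1)})$ while the reward rate stays Lipschitz (Theorem 1). The tenant has correlated channels and queue-clearing states. The learner may reallocate in every slot, drop packets and observe all resource usage. With two slices, the construction matches the exponent of [1] for every $d>0$, under the assumptions and partition used there.

2. **A lower bound from GPS alone.** Under cycle feedback, the same bound holds with one FIFO flow per slice and independent channels (Theorem 2). The weight set has inverse-polylogarithmic diameter, and the rates and Lipschitz constant are polylogarithmic. If smoothness is not required, two-level channels force linear regret.

3. **The cause of the difficulty.** For Lipschitz reward rates and uniformly light-tailed cycles, the exponent $s/(s+1)$ is achievable. It can be lowered to $2/3$ when unused resources are not redistributed (Theorem 3). Thus work conservation is what makes the exponent grow with the number of slices.

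### 1.1. Related work

**Continuum-armed bandits.** Lower bounds for freely chosen reward functions appear in [3,4]; see [5] for recent instance-dependent results. Our testing argument, Lemma 1, is the standard one from [3,6]. The new part is the realization of hard instances by standard schedulers and delay rewards, with all of the uncertainty in the channel law.

**Structured allocation and queueing bandits.** Several allocation problems with per-task feedback have regret exponents independent of the number of tasks [7,8]. Cycle-based learning with interruption was developed for finitely many arms in [9,10]. Lower bounds for queueing bandits, such as [11,12], concern queue length under unknown service rates. We know of no earlier lower bound for GPS weights whose exponent grows with the number of slices.

**Borrowed ideas.** Section 3.2 follows the combination-lock pattern used in reinforcement learning lower bounds, e.g. [13]. Scheduling rules have been used to implement logic in [14]. Section 3.3 uses a saturated comparison system, as in [15]. Section 4 combines length-biased sampling of cycles (cf. [16]) with the familiar fact that additivity removes the dimension from regret exponents (cf. [17]).

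### 1.2. Notation

We put $n=s-1$ and number the slices $0,\dots,n$. We write $y_+=\max(y,0)$. The horizon $\tau$ is assumed sufficiently large, and hard instances may depend on it. Implicit constants may depend on $s$ and on parameters declared fixed, but not on $\tau$.

## 2. System model

We use the model of [1] with divisible resources.

### 2.1. Traffic and service model

Packets arrive at the start of a slot, and the vector of service rates $(S_i)$ is i.i.d. over slots. A user given a fraction $\gamma$ of the slot transmits up to $\gamma S_i$ packets in FIFO order. Partial transmissions carry over. Some users may be infinitely backlogged.

The *demand* $d_j$ of slice $j$ is the fraction of a slot needed to empty those of its queues that have positive rate. It is infinite if the slice has a backlogged user with positive rate.

### 2.2. Hierarchical scheduler

Weights lie in $\mathcal W=\{w:\sum_jw_j=1,\ w_j\ge\zeta_j\}$, where the guarantees satisfy $\zeta_j>0$ and $\sum_j\zeta_j<1$. GPS [2] meets all demands if their sum is at most one. Otherwise its shares are

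$$\gamma_j=\min(d_j,\theta w_j),\qquad\text{with }\theta\ge1\text{ chosen so that }\sum_j\gamma_j=1. \tag{1}$$

This is the outcome of the repeated redistribution in [1, Algorithm 1]. Under *strict partitioning*, slice $j$ instead receives $w_j$ and nothing is redistributed.

Within a slice, MaxWeight serves users in decreasing order of the index $Q_iS_i$, where $Q_i$ is the queue length after arrivals. Each user is served until its queue or the slice's allocation is exhausted. A backlogged user has index $S_i$.

### 2.3. Cycles, feedback and regret

A cycle ends when all finite queues are empty at the end of a slot. Under a fixed weight $w$, the cycle lengths and rewards $(C,U)$ are i.i.d., and the reward rate is $f(w)=\mathbb EU/\mathbb EC$. Rewards are nonnegative.

**Definition 1.** A system is *$(B,L)$-regular* if $\mathbb P(C>t)\le Be^{-t/B}$ and $U\le BC$ for every $w\in\mathcal W$, and $|f(w)-f(w')|\le L\|w-w'\|_1$.

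Before each cycle, an *adaptive hierarchical scheduler* (AHS) chooses a weight and a threshold, possibly at random. A cycle that exceeds the threshold is *clipped* by dropping all queued packets. The AHS observes the resulting length $\hat C$, the reward $\hat U$, and whether clipping occurred.

Let $\mathsf{Rew}_\pi$ be the reward of a policy $\pi$ in the first $\tau$ slots, and let $\mathsf{Rew}_w$ be that of the fixed weight $w$ without clipping. The regret is

$$\sup_{w\in\mathcal W}\mathbb E\,\mathsf{Rew}_w-\mathbb E\,\mathsf{Rew}_\pi .$$

Under the tail bound of Definition 1, the longest of $\tau$ cycles has expected length $O(\log\tau)$. If $N$ cycles start by time $\tau$, it follows that for any constant $f_0\in[0,B]$,

$$\mathbb E\,\mathsf{Rew}_\pi=f_0\tau+\mathbb E\sum_{k\le N}(\hat U_k-f_0\hat C_k)+O(\log\tau). \tag{2}$$

Wald's identity then gives $\mathbb E\,\mathsf{Rew}_w=f(w)\tau+O(\log\tau)$. Our regret therefore agrees with that of [1] up to $O(\log\tau)$.

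### 2.4. The black-box guarantee

CHOOC uses a binary tree of cells covering $\mathcal W$. Let $g=\max f-f$. The structural conditions in [1], with parameters $(\nu,\rho,d)$, are the following.

- **(S1)** If a depth-$h$ cell has $\inf g\le c\nu\rho^h$ for some $c\ge0$, then $g<\max(2c,c+1)\nu\rho^h$ throughout that cell.
- **(S2)** At most $O(\rho^{-dh})$ depth-$h$ cells have $\inf g\le2\nu\rho^h$.

Given also a unique maximizer and tail conditions on cycles, [1, Theorem 1] bounds the regret by $O(\tau^{(d+1)/(d+2)}(\log\tau)^{1/(d+2)})$. For Lipschitz $f$ and cells of diameter $O(2^{-h/n})$, both conditions hold with $\rho=2^{-1/n}$ and $d=n$. The exponent is then $s/(s+1)$.

## 3. Lower bound design and analysis

### 3.1. A testing lemma

We compare a family of models, indexed by $a\in\mathcal A$, with a null model. A *round* is a slot in Section 3.2 and a cycle in Section 3.3.

**Lemma 1.** *Fix $d>0$ and put $\epsilon=\kappa\tau^{-1/(d+2)}$. Suppose the following hold for all large $\tau$, with constants independent of $\kappa\in(0,1)$.*

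1. *$|\mathcal A|=\Omega(\epsilon^{-d})$.*
2. *In each round, the history and current action mark at most one $a$. If $a$ is unmarked, the next observation has the same conditional law in model $a$ as in the null model. If $a$ is marked, these laws satisfy $\mathrm{KL}(\text{null}\,\|\,a)=O(\epsilon^2)$.*
3. *There is a number $f_0$ such that, in each model $a$, some fixed weight has expected reward at least $(f_0+\Omega(\epsilon))\tau-O(\log\tau)$. The learner's expected reward is at most $f_0\tau+O(\epsilon)\mathbb E_aN_a+O(\log\tau)$, where $N_a$ counts the rounds among the first $\tau$ that mark $a$.*

*If $\kappa$ is a small enough constant, the regret in some model is $\Omega(\tau^{(d+1)/(d+2)})$.*

**Proof.** The chain rule for divergence and Pinsker's inequality give

$$\mathbb E_aN_a\le\mathbb E_0N_a+O\big(\tau\epsilon\sqrt{\mathbb E_0N_a}\big).$$

Since $\sum_aN_a\le\tau$, some $a$ has $\mathbb E_0N_a=O(\tau\epsilon^d)$. For this $a$ we get $\mathbb E_aN_a\le o(\tau)+O(\kappa^{(d+2)/2})\tau$. For small $\kappa$, condition 3 yields regret $\Omega(\epsilon\tau)$. □

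### 3.2. A MaxWeight tenant

Redistribution exposes a slice to several different shares, and together these determine the whole weight vector. We design a tenant that earns extra reward only when $n$ of its shares match $n$ hidden numbers.

Fix $\zeta$ and $\alpha>0$, and put

$$d=n/\alpha,\qquad \eta=\epsilon^{1/\alpha},\qquad m=2n+1,$$

with $\epsilon$ as in Lemma 1. For $x\in\mathcal W$ define $a_j=x_0/(x_0+x_j)$, $1\le j\le n$. These vectors $a$ fill a set with nonempty interior in $\mathbb R^n$. Let $\mathcal A$ be a grid of spacing $2\eta$ in that set, so that $|\mathcal A|=\Omega(\epsilon^{-d})$. For large $\tau$ we have $\eta\le\min_j\zeta_j/(4n)$.

**Slices $1,\dots,n$.** Each has one backlogged user whose rate is $0$ or $1$ with equal probability, independently of everything else.

**Slice 0.** This slice runs MaxWeight on the following users:

- $v_0,\dots,v_n$, each receiving one packet per slot;
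- a clock user $c$, receiving $m$ packets per slot;
- a backlogged user $b$.

The only reward in the system is $1$ for each packet of $v_0$ delivered in its arrival slot.

In every slot, draw an independent $V\in[0,1]$ with $\phi(v):=\mathbb P(V\ge v)=(1-(v_+)^\alpha)_+$, and draw a channel state from the table. Unlisted rates are zero, except that $S_b=1/8$ outside Read.

| State | Probability $\times(n+3)$ | Rates |
|---|---|---|
| Clear | $1$ | $\infty$ for $v_0,\dots,v_n,c$ |
| Boost | $1$ | $S_{v_0}=\infty$ |
| Test$_j$, $1\le j\le n$ | $1$ each | $S_{v_j}=\frac14$, $\ S_{v_0}=\frac14\left(1-\frac{a_j+\eta V}{4(n+j)}\right)$ |
| Read | $\epsilon$ | $S_{v_0}=m$, $\ S_{v_j}=\frac{m^2}{m-(1+a_j-\eta V)/4}$, $\ S_c=1-\frac1{4m}$, $\ S_b=m(m-\frac12)$ |
| Off | $1-\epsilon$ | none |

Slice 0 always has infinite demand. Under GPS its share is therefore

$$\frac{w_0}{w_0+\sum_{j\in I}w_j}, \tag{3}$$

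where $I$ is the set of other slices with rate $1$. The clock empties only in Clear, so cycle lengths are geometric with mean $n+3$ for every weight.

The *age* of a slot is its position in the current cycle. A slot is *eligible* if all of the following hold:

- its age is $m$, and slice 0 receives the whole slot;
- the first $n$ states of the cycle were the $n$ tests, in any order;
- the next $n$ states were Test$_1,\dots,$Test$_n$, in that order.

For an eligible slot, let $y_j$ and $y_j'$ be the shares of slice 0 in the first and second Test$_j$ slots.

**Lemma 2.** *For any sequence of shares, a Read slot can earn a reward only if it is eligible. For shares chosen without observing the variables $V$, an eligible slot that is Read or Off earns a reward with probability*

$$\psi_a=\epsilon\,\phi\Big(\max_j\frac{1+a_j-y_j-y_j'}{\eta}\Big)\prod_{j=1}^n\phi\Big(\frac{y_j-a_j}{\eta}\Big). \tag{4}$$

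*In particular, $\psi_a\le\epsilon$, and $\psi_a>0$ requires $|y_j-a_j|<\eta$ for every $j$.*

**Proof.** In a Read slot of age below $m$, every finite queue has index at most $(m-1)m^2/(m-\frac12)<S_b$. No finite queue is then served. In a Test$_j$ slot, either $v_j$ or $v_0$ comes first, takes the entire allocation, and does not empty.

Suppose that $v_0$ empties in a Read slot. It must precede $b$, and its rate is $m$, so

$$m-\tfrac12\le Q_{v_0}\le m .$$

The age is thus at least $m$. At any age above $m$, the clock has index at least $(m+1)(m-\frac14)-1>m^2$ and needs more than one slot, so it would block $v_0$. Hence the age is exactly $m$.

User $v_0$ needs at least $5/6$ of the slot. Each $v_j$ has queue length at least $3m/4$ and rate at most $6m/5$, so it needs at least $5/8$ of the slot. Therefore $v_0$ precedes every $v_j$. Let $\Gamma_j$ be the total share given to $v_j$ earlier in the cycle. Then $Q_{v_j}=m-\Gamma_j/4$, and comparing indices gives

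$$\Gamma_j\ge1+a_j-\eta V>1. \tag{5}$$

Each $v_j$ was thus served in at least two of the first $2n$ slots. It follows that each was served exactly twice and that $v_0$ was never served.

Let $y_j$ be the share in the first service of $v_j$, and let $t_j$ be the age at its second service. By (5), $y_j\ge a_j-\eta$. At age $t_j$ the queues of $v_j$ and $v_0$ have lengths $t_j-y_j/4$ and $t_j$. Writing $V_j$ for that slot's copy of $V$, the condition for $v_j$ to come first is

$$y_j\le(a_j+\eta V_j)\frac{t_j}{n+j}. \tag{6}$$

Since $a_j\ge\zeta_0\ge4n\eta$, we obtain

$$\frac{t_j}{n+j}\ge\frac{a_j-\eta}{a_j+\eta}>1-\frac1{2n},$$

so $t_j\ge n+j$. The $t_j$ are distinct and at most $2n$, which forces $t_j=n+j$. Finally, $Q_{v_0}=m$, so slice 0 must receive the whole slot. The slot is therefore eligible.

Conversely, in an eligible pattern each $v_j$ wins its first test. Up to ties of probability zero, it wins its second test exactly when (6) holds. If all tests are won, then in Read the index $m^2$ of $v_0$ exceeds those of $b$ and $c$, and $v_0$ empties exactly when (5) holds for all $j$. These $n+1$ events use independent copies of $V$, which gives (4). □

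A *slice-level scheduler* may choose arbitrary shares in every slot and clip at any time. It observes rewards, cycle ends, the resources used by each slice, and the channels of slices $1,\dots,n$. It does not observe the rates or queue lengths inside slice 0. Every AHS is such a scheduler.

**Theorem 1.** *Fix $s\ge2$, $\zeta$ and $\alpha>0$, and let $d=n/\alpha$. Every slice-level scheduler has regret $\Omega(\tau^{(d+1)/(d+2)})$ on one of the systems above. Moreover:*

*(a) If $\alpha=1$, the systems are $(O(1),O(1))$-regular, and the bound is $\Omega(\tau^{s/(s+1)})$.*

*(b) If $s=2$, each system has a unique optimal weight and satisfies (S1) and (S2) for the bisection tree of [1]. Here $\rho=2^{-\alpha}$, $d=1/\alpha$, and all constants are independent of $\tau$.*

**Proof.** After each slot, reveal its state if it is Clear or a test. Otherwise reveal "+" if it earned a reward and "−" if it did not. Slice 0 uses everything it is offered. These symbols, the chosen actions and the other slices' channels therefore determine all of the learner's observations.

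In the null model, Read is never rewarded, so all $n+3$ symbols are equally likely. In model $a$, the variables $V$ of the current cycle affect no observation before age $m$. By Lemma 2, the conditional probabilities of "±" are $(1\pm\psi_a)/(n+3)$, where we set $\psi_a=0$ in ineligible slots.

Mark $a$ when $\psi_a>0$. By the grid spacing, at most one $a$ is marked. The conditional divergence is $-\log(1-\psi_a^2)/(n+3)=O(\epsilon^2)$. With $f_0=2/(n+3)$, the learner's expected reward is at most $f_0\tau+\epsilon\,\mathbb E_aN_a$.

Under a fixed weight, every slot after the first $m$ has expected reward

$$f(w)=f_0+\frac{n!\,2^{-n}}{(n+3)^{m+1}}\,\mathbb E\psi_a, \tag{7}$$

where the $y_j$ and $y'_j$ are independent copies of (3). Take $w=x$. With constant probability $y_j=a_j$ and $y_j'=1$ for all $j$, and then $\psi_a=\epsilon$. Thus $f(x)\ge f_0+\Omega(\epsilon)$, and Lemma 1 applies.

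For (a), we have $\epsilon=\eta$. Each factor $\phi$ in (4) is bounded by one and is $O(1/\eta)$-Lipschitz in the shares. The shares (3) are $O(1)$-Lipschitz on $\mathcal W$. Hence so is $f$.

For (b), the shares are $w_0$ and $1$, and only $(y_1,y_1')=(w_0,1)$ can make (4) positive. Thus, for a constant $c_1>0$,

$$g(w)=c_1\min(\eta,|w_0-a_1|)^\alpha ,$$

and the maximizer of $f$ is unique. There is a constant $c_2>0$ such that any two points of a depth-$h$ cell satisfy $g(w)\le\frac32g(w')+c_22^{-\alpha h}$. Since $\frac32c+\frac13<\max(2c,c+1)$, condition (S1) holds with $\nu=3c_2$. Condition (S2) holds because there are only $2^h=\rho^{-dh}$ cells at depth $h$. □

**Remark 1 (Remaining assumptions).** Cycles have the same geometric law at every weight, and $U\le C$. The tail and clipping assumptions of [1] therefore hold with fixed parameters. By part (b), the worst-case guarantee of [1] can be improved by at most its factor $(\log\tau)^{1/(d+2)}$.

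**Remark 2 (Infinite rates).** For schedulers that respect the guarantees, replacing $\infty$ by a sufficiently large multiple of $\tau$ changes no finite queue or observation in the first $\tau$ slots.

### 3.3. One FIFO flow per slice

The next construction uses no MaxWeight, no correlated channels and no infinite rates. Let $\epsilon$ be as in Lemma 1 with $d=n$, and set

$$K=\lceil2\log\tau\rceil,\quad \delta=\frac1{4nK},\quad \lambda=K^{-4},\quad \sigma=\lambda^3,\quad p=10^{-3}.$$

The guarantees are $\zeta_j=\lambda$ for $j\ge1$ and $\zeta_0=1-n\lambda-\lambda^2$.

Each slice has one user, who receives one packet per slot. We call users $1,\dots,n$ *light*. A packet of user 0 earns $1$ if delivered in its arrival slot and $1/2$ if delivered later. There are no other rewards.

The hidden parameter is a point $x\in\mathcal W$. Put $X=1-x_0$ and

$$c_j=\tfrac23x_j\quad(j\ge1),\qquad c_0=\tfrac13\big(1-\tfrac23X+2\delta x_0\big).$$

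User $j$ has rate $G_j/c_j$. Equivalently, each of its packets brings work $c_j$, and a share $\gamma$ removes work $G_j\gamma$. The gains are independent across users and slots.

- A light user is *strong* ($G_j=1$) or *weak* ($G_j=1/3$), with equal probability.
- With probability $p$ the slot is *down*, and $G_0=\delta$. Otherwise it is *up*, and $G_0=1+J$, where the jitter $J$ is uniform on $[-(1-\epsilon)\sigma,\epsilon\sigma]$.

The mechanism is visible in the pattern down, down, up, with all light users weak, strong, strong. A light user with too much weight takes extra resources from user 0 in the first slot. One with too little weight leaves work for the third slot, when resources are most valuable to user 0. So user 0 can finish in the third slot only if every $w_j$ is nearly equal to $x_j$. We must show that no other pattern reveals $x$.

**A saturated system.** Start empty and give user 0 infinite demand. Let $u_r$ be the total share of the light users in slot $r$, and define

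$$Y_t=tc_0-\sum_{r\le t}G_0[r](1-u_r).$$

Let $H_t$ be the number of down slots minus twice the number of up slots among the first $t$. The definition of $c_0$ gives

$$Y_t=(c_0-\delta x_0)H_t+\Phi_t-\sum_{r\le t,\ \mathrm{up}}J_r(1-u_r), \tag{8}$$

where

$$\Phi_t=\delta\sum_{r\le t,\ \mathrm{down}}(u_r-X)+\sum_{r\le t,\ \mathrm{up}}\big(u_r-\tfrac23X\big).$$

Give each light user an integer counter $q_j$, initially zero. It increases by one when the user is weak and becomes $(q_j-1)_+$ when the user is strong. Call the user *slack* in a slot if it is strong and its counter starts that slot at zero.

Among the first $t$ slots, let $M_t$ count the pairs (light user, up slot) in which the user is not slack. Let $M_t'$ count the pairs (light user, down slot) in which it is slack. Call $t$ *critical* if $H_t=M_t=M_t'=0$. None of $H_t$, $M_t$, $M_t'$ depends on $w$, $x$ or the jitter.

**Lemma 3.** *Let $t\le K$, and suppose the cycle has not ended before slot $t$.*

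*(a) The cycle ends in slot $t$ if and only if $Y_t\le0$. For noncritical $t$, this happens exactly when $H_t<0$, or when $H_t=M_t=0<M_t'$.*

*(b) The reward in the first $t$ slots is $(t+1)/2$ if the cycle ends, and $(t-\max(H_t,1))/2$ otherwise.*

**Proof.** In the saturated system $1\le\theta\le1/w_0$, so $\theta w_j=\lambda+O(\lambda^2)$ for $j\ge1$. A light user's remaining work follows the recursion $Z_j\mapsto(Z_j+c_j-G_j\theta w_j)_+$. Hence $Z_j=\lambda q_j/3+O(K\lambda^2)$ during the first $K$ slots. Up to an error $O(K\lambda^2)$, its share is $2\lambda/3$ when slack and $\lambda$ otherwise. Therefore

$$\Phi_t=\tfrac\lambda3(M_t-\delta M_t')+O(K^2\lambda^2). \tag{9}$$

We have $c_0-\delta x_0=\frac13+o(1)$ and $\delta M_t'\le\frac14$. The error in (9) and the jitter term in (8) are both $o(\lambda\delta)$. So $Y_t$ has the sign of $H_t$ when $H_t\ne0$. When $H_t=0$, it is positive if $M_t\ge1$ and negative if $M_t=0<M_t'$.

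By (1), the real and saturated systems agree as long as $Y$ stays positive, and $Y_t$ is then the remaining work of user 0. User 0 empties at the first $t$ with $Y_t\le0$, which is an up slot. The light users empty in that slot too:

- If $H_t<0$, user 0 leaves at least $1/5$ of the slot, while the light demands total $O(K\lambda)$.
- If $H_t=0$, then $M_t=0$. Every light user is slack and has demand $2\lambda/3+O(K\lambda^2)<w_j$.

This proves (a). It also shows that only the last packet of the cycle is on time.

In an unfinished cycle, $\lceil Y_t/c_0\rceil$ packets of user 0 are undelivered. This number is $1$ if $H_t=0$. If $H_t\ge1$, then

$$Y_t/c_0=H_t-H_t\delta x_0/c_0+O(K\lambda),\qquad 2\delta\le H_t\delta x_0/c_0\le\tfrac34,$$

so the number is $H_t$. This proves (b). □

**Lemma 4.** *If $1\le t\le K$ is critical and $H_r\ge0$ for all $r\le t$, then $\Phi_t\ge\frac\delta4\|w-x\|_1$.*

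**Proof.** For some $k\ge1$ there are $k$ up slots and $2k$ down slots, and the last slot is up. Every light user is slack and empties in every up slot. Its counter changes by $\pm1$ in each down slot and ends at zero, so it is weak in exactly $k$ down slots.

For a light user $j$, define

$$e_j=\sum_{\rm up}(\gamma_j-c_j),\qquad \xi_j=\sum_{\rm down,\ weak}(\gamma_j-x_j),\qquad \xi'_j=\sum_{\rm down,\ strong}(\gamma_j-x_j).$$

Then $e_j\ge0$. A weak user receives $\theta w_j\ge w_j$, so $\xi_j\ge k(w_j-x_j)$. All $2kx_j$ units of the user's work are served, which gives

$$e_j+\xi_j'+\xi_j/3=0. \tag{10}$$

Put $e=\sum_je_j$ and $D_\pm=\sum_{j\ge1}(\pm(w_j-x_j))_+$. By (10),

$$\Phi_t=(1-\delta)e+\tfrac23\delta\sum_j\xi_j\ \ge\ (1-\delta)e+\tfrac23\delta k(D_+-D_-). \tag{11}$$

It remains to bound $e$ from below. Let $\Theta=\sum_{\rm down}(\theta_r-1)$. From $\theta_rw_0=1-u_r$ and (10),

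$$w_0\Theta=2k(D_+-D_-)-\tfrac23\sum_j\xi_j+e\ \le\ \tfrac43kD_++e .$$

From $\gamma_j\le\theta w_j$ and (10),

$$e_j\ge\tfrac43k(x_j-w_j)-w_j\Theta .$$

Sum this over the light users with $x_j>w_j$, and put $\omega=(1-w_0)/w_0=O(\lambda)$. We obtain

$$(1+\omega)e\ge\tfrac43k(D_--\omega D_+).$$

Substituting in (11), and using $\omega=o(\delta)$ and $\delta=o(1)$, gives $\Phi_t\ge\frac\delta2(D_++D_-)$. Finally, $\|w-x\|_1\le2(D_++D_-)$. □

By (8) and Lemma 4, a cycle can end at a critical time $t\le K$ only if

$$J_r\ge0\text{ for some up slot }r\le t,\qquad\text{and}\qquad \|w-x\|_1\le\frac{4K\sigma\epsilon}{\delta}\le\lambda^2\epsilon. \tag{12}$$

**Lemma 5.** *These systems satisfy $\mathbb P(C>t)\le(4p)^{t/2}$ for integer $t$, and are $(O(1),O(\log^{16}\tau))$-regular.*

**Proof.** Write $Z_j$ for remaining work. The quantity $Z_0+3\sum_{j\ge1}Z_j$ gains at most $0.35$ per slot from arrivals. Service removes at least $0.99$ of it in any up slot that does not end the cycle. So $C\le T$, where $T$ is the first time at which at least half of the slots have been up. A union bound gives $\mathbb P(T>t)\le(4p)^{t/2}$. Also $U\le C$.

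For the Lipschitz bound we use two properties of (1).

- Raising one demand by $\Delta$ raises that slice's share by at most $\Delta$, raises no other share, and does not lower the total. The shares are thus $2$-Lipschitz in the demands, in the $\ell_1$ norm.
- Changing each weight by a factor of at most $r$ changes $\theta$ by a factor of at most $r$, and each share by a factor of at most $r^2$.

Run $w$ and $w'$ on the same gains. Demands may be truncated at $1$ without changing the shares. In a down slot, the truncated demand of user 0 is $1$ under both weights. All other gains are at least $1/3$. The $\ell_1$ distance $\Delta_t$ between the two work vectors therefore satisfies

$$\Delta_t\le8\Delta_{t-1}+O(\|w-w'\|_1/\lambda),$$

and so $\Delta_t=O(8^t\|w-w'\|_1/\lambda)$.

An on-time delivery and a cycle end can occur only in an up slot. Each is an event of the form

$$Z_0(t-1)+c_0\le(1+J_t)y,$$

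where $y$ does not depend on $J_t$. For an on-time delivery, $y$ is the share user 0 would get with infinite demand. For a cycle end, $y$ is one minus the light demands. The left side is at least $c_0$, and $J_t$ has density $1/\sigma$. Given the up/down sequence, the two runs therefore disagree on such an event with probability $O(8^t\|w-w'\|_1/(\lambda\sigma))$.

These events determine $(C,U)$, and both coordinates are at most $T$. Since $8\sqrt{4p}<1$, we have $\mathbb E[T8^T]=O(1)$. Hence $\mathbb EC$, $\mathbb EU$ and their ratio are Lipschitz with constant $O(1/(\lambda\sigma))=O(K^{16})$. □

### 3.4. Main result for independent fading

**Theorem 2.** *Fix $s\ge2$. The systems of Section 3.3 have rates $O(\log^4\tau)$ and a weight set of diameter $\Theta(\log^{-8}\tau)$, and they are $(O(1),O(\log^{16}\tau))$-regular. Every AHS has regret $\Omega(\tau^{s/(s+1)})$ on one of them.*

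*If the jitter is set to zero, every channel has exactly two levels and $f$ need not be Lipschitz. Every AHS then has regret $\Omega(\tau)$ for some $x$.*

**Proof.** Let $\mathcal A\subset\mathcal W$ consist of $\Omega(\epsilon^{-n})$ points at mutual distance at least $3\lambda^2\epsilon$. A cycle *marks* $x\in\mathcal A$ if its weight is within $\lambda^2\epsilon$ of $x$.

*Step 1: Ideal models.* In the null model, a cycle ends at the first $t$ with $H_t<0$ or $H_t=M_t=0<M_t'$. In ideal model $x$, it also ends at any critical $t\le K$ with $Y_t\le0$. In both, rewards are given by the formulas of Lemma 3(b). Both obey the tail bound of Lemma 5, because an unfinished cycle has $H_t\ge0$.

By Lemma 3, the real system and ideal model $x$ agree unless a cycle lasts more than $K$ slots. The probability of this before time $\tau$ is at most $\tau(4p)^{K/2}\le\tau^{-2}$. It thus suffices to treat the ideal models. By (12), a cycle that does not mark $x$ has the same law in model $x$ as in the null model.

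*Step 2: Information.* After each cycle, reveal the up/down string $o$ of the entire unclipped cycle. This determines the learner's feedback. Fix the weight, and let $t$ be the length of $o$. Model $x$ agrees with the null model whenever all jitters in the first $\min(t,K)$ slots are negative. Hence

$$\mathbb P_x(o)\ge(1-\min(t,K)\epsilon)\,\mathbb P_0(o).$$

For an upper bound, note that any additional probability of $o$ comes from ending at a critical time $t$. Given the channel pattern, this has probability at most $t\epsilon$ by (12). We map the light-user patterns that make $t$ critical injectively to patterns for which the null cycle ends at $t$.

Let $t'<t$ be the previous zero of $H$, possibly $0$. Slot $t'+1$ is down, and all counters are zero at its start. Since $M'_t=0$, user 1 is weak in that slot. Change it to strong. This makes $M_t'\ge1$. It can only lower later counters, so $M_t$ remains zero. The earlier zeros of $H$ remain critical. The null cycle for the modified pattern therefore ends exactly at $t$.

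All light-user patterns of length $t$ are equally likely, so

$$\mathbb P_x(o)\le(1+t\epsilon)\,\mathbb P_0(o).$$

Thus the likelihood ratio $\ell=\mathbb P_x(o)/\mathbb P_0(o)$ has null mean one, and satisfies $|\ell-1|\le t\epsilon$ and $\ell\ge1/2$. It follows that

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)=\mathbb E_0[\ell-1-\log\ell]\le\mathbb E_0(\ell-1)^2\le\epsilon^2\,\mathbb E_0C^2=O(\epsilon^2).$$

*Step 3: Clipping does not help.* Put $\mu=\mathbb E_0C$ and $f_0=\frac12+\frac1{2\mu}$. An unclipped null cycle has $\mathbb E_0[U-f_0C]=0$. Clipping an unfinished cycle at time $l$ changes $U-f_0C$ by

$$\tfrac12\big((C-l)/\mu-\max(H_l,1)-1\big).$$

The walk $H$ has drift $-(2-3p)$, and the cycle has ended by the time it becomes negative. The conditional mean of $C-l$ is therefore at most

$$\frac{H_l+2}{2-3p}\le\max(H_l,1)+1.$$

Since $\mu\ge1$, we conclude that $\mathbb E_0[\hat U-f_0\hat C]\le0$ for every threshold.

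Now couple a cycle of model $x$ with a null cycle of length $C$. The former is never longer. Given the channel pattern, they differ with probability at most $C\epsilon$. A marked cycle thus has $\mathbb E_x[\hat U-f_0\hat C]\le O(\epsilon)\mathbb E_0C^2=O(\epsilon)$. By (2), the learner's expected reward is at most $f_0\tau+O(\epsilon)\mathbb E_xN_x+O(\log\tau)$.

*Step 4: The hidden weight gains.* Take $w=x$ and the pattern down, down, up, with all light users weak, strong, strong. Time $3$ is critical. The total light shares are $X$, $X$ and $\frac23X$, so $\Phi_3=0$. The cycle then ends at time $3$ with probability $\epsilon$, whereas the null cycle continues. Hence $\mathbb E_xC\le\mu-\Omega(\epsilon)$, and the reward rate is at least $f_0+\Omega(\epsilon)$. Lemma 1 with $d=n$ proves the first claim.

*Step 5: Zero jitter.* Lemmas 3 and 4 and the tail bound remain valid. A critical time can now end a cycle only if $w=x$. In the null model, only countably many points are played with positive probability during the first $\tau$ cycles. Choose any other $x$. In ideal model $x$ the learner then earns at most $f_0\tau+O(\log\tau)$, by Step 3. By Step 4, the fixed weight $x$ has reward rate at least $f_0+\Omega(1)$. □

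## 4. Upper bounds and the role of redistribution

Under strict partitioning, suppose that each flow-level scheduler uses only its own slice's state and that rewards are sums of per-slice rewards. Slice $j$ then depends on $w$ only through $w_j$, so

$$f(w)=\sum_jf_j(w_j). \tag{13}$$

We use two standard results for $\tau$ rounds of a stochastic bandit with $k$ arms and bounded rewards [18, Chapters 7 and 22]. UCB has expected regret $O(\sqrt{k\tau\log\tau}+k)$. If the means are linear in known $D$-dimensional features, phased elimination has expected regret $O(\sqrt{D\tau\log(k\tau)}+D^2\log\tau)$.

**Theorem 3.** *Fix $B$. There is an AHS that never clips and has regret $O((L+\log^2\tau)\,\tau^{s/(s+1)})$ on every $(B,L)$-regular system. For the $(B,L)$-regular systems satisfying (13), there is one with regret $O((L+\log^2\tau)\,\tau^{2/3})$.*

**Proof.** Choose $\Lambda=O(\log\tau)$ so that $\mathbb E(C-\Lambda)_+\le\tau^{-2}$ for all weights. To *sample* a weight, run cycles with it and accept each with probability $\min(C,\Lambda)/\Lambda$. Return $U/C$ for the first accepted cycle.

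The accepted cycle is within total variation $\tau^{-2}$ of the length-biased cycle law. Under that law, $U/C\in[0,B]$ has mean exactly $f(w)$. The quoted bounds therefore hold for $\tau$ such samples, up to an additive constant.

Let $T_w$ be the duration of a sample. By Wald's identity, $\mathbb ET_w\le2\Lambda$, and the expected reward during the sample is $f(w)\mathbb ET_w$. The acceptance probability is at least $1/\Lambda$, so Minkowski's inequality gives $\mathbb ET_w^2=O(\Lambda^2)$. The longest of $\tau$ samples thus has expected duration $O(\Lambda\sqrt\tau)$. This bounds the loss from the sample that is unfinished at time $\tau$.

Use as arms the grid

$$\big\{\zeta+(1-\|\zeta\|_1)z/N:\ z\in\mathbb Z_{\ge0}^s,\ \|z\|_1=N\big\}.$$

It has at most $(N+1)^n$ points, and every weight is within $s/N$ of one of them. If the bandit algorithm has regret $R$ on this grid, the regret in slots is

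$$O\big(L\tau/N+\Lambda R+\Lambda\sqrt\tau\big).$$

UCB with $N=\lceil\tau^{1/(s+1)}\rceil$ gives the first bound. Under (13), the means are linear in the $s(N+1)$ features $\mathbb 1\{z_j=i\}$. Phased elimination with $N=\lceil\tau^{1/3}\rceil$ gives the second. □

## 5. Conclusion

For regular systems with divisible resources, the minimax exponent for learning GPS weights from cycle feedback is $s/(s+1)$. Standard schedulers and delay rewards already force this exponent, whereas strict partitioning permits $2/3$ for every $s$. The exponent $(d+1)/(d+2)$ of [1] is optimal for each $d>0$, even with two slices.

These are worst-case statements, and they depend on what the learner observes. The hidden parameter of Theorem 1 can be read from the tenant's channel rates, and that of Theorem 2 from per-slice resource usage. We leave open whether independent single-flow slices remain equally hard when the share guarantees are loose.
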